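\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand*{\pr}{\mathbb{P}}
\newcommand*{\expect}{\mathbb{E}}
\newcommand\supp{\mathsf{Supp}}
\newcommand\AS{\mathsf{AS}}
\newcommand\halt{\mathsf{stop}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof for Qualitative Objectives in\\
Multiple-Environment Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raskin and Sankur proved that almost-sure and limit-sure reachability, safety
and parity are decidable in polynomial time for Markov decision processes with
two environments. We give a short proof that treats all six problems together.
The winning region is a greatest fixed point, in which an action counts as an
immediate win if it stays in the region and can tell environments apart.
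The same proof yields their memory bound for limit-sure winning, with pure
strategies whose memory is updated on transitions, and the known
polynomial-space bound for arbitrarily many environments.
\end{abstract}

\section{Introduction}

In a \emph{Markov decision process (MDP)}, a controller repeatedly picks an
action, and the next state is drawn from a distribution that depends on this
action and on the current state. When the distributions are known, optimal
strategies for parity objectives can be computed in polynomial
time~\cite{CY95,CJH04}.

\paragraph{Multiple-Environment MDP}
In a \emph{multiple-environment MDP (MEMDP)}, the transition function is a fixed
but hidden member of a known finite list, and one strategy has to do well
against every member. The model is due to Raskin and Sankur~\cite{RS14}. Their
main theorem states that, for two environments and a reachability, safety or
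parity objective, one can decide in polynomial time whether the controller wins
with probability one (\emph{almost surely}), and whether it wins with
probability arbitrarily close to one (\emph{limit-surely}). The second question
is the harder one, since the controller may have to collect statistics and then
act on a conclusion that could be wrong.

\paragraph{Results}
We give a simpler proof of this theorem, based on the following observation.
Suppose the controller uses only actions that keep it in the limit-sure winning
region. If it plays infinitely many actions on which the remaining environments
disagree, then it can discard one of them with small risk, and discarding an
environment only makes its task easier. If it plays finitely many, then it
ends up in an ordinary MDP. So we may count each such action as an immediate
win, solve the resulting MDP, and take a greatest fixed point. There is no need
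to find the parts of the MEMDP where learning is possible.

Changing one line of the construction gives the almost-sure case. We write the
proof for $k$ environments, as this takes no extra argument; the running time is
polynomial for each fixed~$k$. For $k=2$ we also recover the reduction
of~\cite{RS14} from quantitative parity to quantitative reachability, which,
there as here, holds up to an arbitrarily small loss. The hardness results and
the quantitative algorithms of~\cite{RS14} are separate theorems that we do not
reprove.

\paragraph{Related Work}
The limit-sure proof in~\cite{RS14} is a chain of reductions. It puts the MEMDP
in revealed form, contracts two kinds of double end-components, reduces parity to
reachability, contracts good end-components, and calls an almost-sure algorithm.
Strategies have to be translated at each stage.
For arbitrarily many environments, almost-sure winning is PSPACE-complete
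\cite{VJJ23,SVJ24}; these works track the set of environments that are still
possible, as we do. Chatterjee, Doyen, Raskin and Sankur~\cite{CDRS25} proved
that limit-sure parity is PSPACE-complete, that it is polynomial for fixed~$k$,
and that pure strategies suffice. They transform the MEMDP into a restricted
class on which limit-sure winning is characterized by almost-sure conditions.
See~\cite{Ras26} for a survey. Our limit-sure proof uses no end-components, no
revealed form and no almost-sure algorithm for MEMDPs, and this is where the
simplification lies. The almost-sure proof of~\cite{CDRS25} is already short.
Ours is a variant of it and keeps the idea, also found in~\cite{RS14}, of
rotating among strategies for single environments.

The construction closest to ours is due to Bordais and Raskin~\cite{BR26}. To
approximate values, they redirect distinguishing actions to winning and losing
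sinks, with probabilities computed recursively over Bayesian beliefs, and they
show that after many such actions some environment can be dropped. For the
qualitative problems they rely on~\cite{CDRS25}. We show that a Boolean form of
this redirection, inside a greatest fixed point, decides limit-sure winning
exactly. Finally, our counter is an integer variant of Wald's sequential
test~\cite{Wal45}, and its analysis by an exponential supermartingale is
classical.

\section{Definitions}

An MDP $N=(S,A,\delta)$ has finite sets of states and actions, a nonempty set
$A(s)\subseteq A$ of actions available at each state~$s$, and a distribution
$\delta(s,a)$ on~$S$ for each $a\in A(s)$. The probabilities $\delta(s,a,t)$ are
rationals written in binary.

\textit{Histories and Strategies}~
A \emph{history} is a word $s_0a_0\ldots s_n$ with $a_i\in A(s_i)$, and a
\emph{run} is an infinite word of this kind. A \emph{strategy}~$\sigma$ maps
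each history to a distribution on the actions available at its last state. It
induces a measure $\pr^\sigma_{N,s}$ on the runs from~$s$. We identify a finite
word with the set of runs extending it. A \emph{pure finite-memory} strategy
chooses its action as a function of the state and of a memory element, and
updates the memory deterministically on each transition
$(s,a,t)$.\footnote{If updates may read only the current state and action, one
also stores the previous state. This multiplies the memory size by at most
$|S|+1$.} It induces a finite Markov chain $N^\sigma$ on pairs of a state and a
memory element. It is \emph{memoryless} if there is one memory element.

\textit{Objectives}~
A \emph{reachability} objective asks to visit a given set of states, and a
\emph{safety} objective asks never to leave one. A \emph{parity} objective gives
each state a priority in~$\mathbb N$, and asks that the least priority seen
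infinitely often be even; it does not depend on finite prefixes. A bottom
strongly connected component (BSCC) of a Markov chain is \emph{even} if its
least priority is even. We use three standard facts.
\begin{enumerate}
\item[(F1)] In an MDP~$N$ with a parity objective, some pure memoryless strategy
is optimal from all states. Such a strategy and the optimal values are
computable in polynomial time~\cite{CY95,CJH04}. We write $\AS(N)$ for the set
of states of value~$1$.
\item[(F2)] A run of a finite Markov chain almost surely enters a BSCC and
visits all its states infinitely often~\cite{BK08}. Hence a parity objective
holds almost surely if and only if every reachable BSCC is even.
\item[(F3)] A nonnegative supermartingale that starts at~$1$ ever reaches a
value $\geq x>0$ with probability at most $1/x$~\cite{Vil39}.
\end{enumerate}

\section{Multiple-Environment MDP}

An MEMDP is a family~$M$ of MDPs $M_e=(S,A,\delta_e)$ with the same available
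actions, indexed by the \emph{environments} $e\in E=\{1,\ldots,k\}$. Let
\[
  E(s,a,t)=\{e\in E\mid \delta_e(s,a,t)>0\}.
\]
Let $\eta$ be the least positive value of $\delta_e(s,a,t)-\delta_f(s,a,t)$, or
$1$ if there is none.

A \emph{position} is a pair $(s,K)$ with $s\in S$ and
$\emptyset\neq K\subseteq E$. Given an objective~$\Phi$, it is \emph{almost-sure
winning} if some strategy~$\sigma$ has $\pr^\sigma_{M_e,s}[\Phi]=1$ for all
$e\in K$. It is \emph{limit-sure winning} if, for every $\epsilon>0$, some
$\sigma$ has $\pr^\sigma_{M_e,s}[\Phi]\geq1-\epsilon$ for all $e\in K$. The
almost-sure and limit-sure problems ask whether a given position $(s,E)$ is
winning.

\textit{Results}~
For $k=2$ and reachability, safety or parity objectives, we prove the following
statements, which are results (A) and (B) in the arXiv version of~\cite{RS14}.

\smallskip
(A) The almost-sure problem is in P, and positive instances are won with finite
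memory (Theorem~\ref{thm:as}).

(B) The limit-sure problem is in P, and positive instances are won with
probability at least $1-\epsilon$ using $O(\eta^{-2}\log(1/\epsilon))$ memory
elements, for $0<\epsilon\leq\frac12$ (Theorem~\ref{thm:ls}).

\paragraph{Preprocessing}
For reachability, make the targets absorbing with priority~$0$, and give
priority~$1$ to the other states. For safety, make the forbidden states
absorbing with priority~$1$, and give priority~$0$ to the others. This preserves
the winning probability of every strategy in every environment, and does not
decrease~$\eta$. From now on, $\Phi$ is a parity objective.

\paragraph{Overview}
Section~\ref{sec:fix} defines the fixed point and shows that it contains all
winning positions. Sections~\ref{sec:as} and~\ref{sec:ls} prove the converse for
the two problems, independently of each other. Section~\ref{sec:quant} gives the
quantitative reduction and is not needed for (A) or~(B).

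\section{Safe Actions and Probes}
\label{sec:fix}

Fix a \emph{mode}, almost-sure or limit-sure, and let $W$ be the set of winning
positions in this mode.

\begin{definition}
Let $X$ be a set of positions. An action $a\in A(s)$ is \emph{$X$-safe} at
$(s,K)$ if $(t,J)\in X$ for every state~$t$ and every nonempty
$J\subseteq K\cap E(s,a,t)$. For $e\in K$, the pair $(s,a)$ is a
\emph{$(K,e)$-probe} if some $f\in K$ satisfies
\[
\begin{array}{ll}
  \supp(\delta_e(s,a))\not\subseteq\supp(\delta_f(s,a))
    &\text{in the almost-sure mode,}\\[2pt]
  \delta_e(s,a)\neq\delta_f(s,a)
    &\text{in the limit-sure mode.}
\end{array}
\]
The MDP $N(X,K,e)$ is $M_e$ with two new absorbing states, $\top$ of
priority~$0$ and $\bot$ of priority~$1$, and with two changes at each state~$s$:
actions that are not $X$-safe at $(s,K)$ lead to~$\bot$, and $X$-safe
$(K,e)$-probes lead to~$\top$. Let
\[
  F(X)=\{(s,K)\mid s\in\AS(N(X,K,e))\text{ for all }e\in K\}.
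\]
\end{definition}

In both modes, if $(s,a)$ is not a $(K,e)$-probe, then
\begin{equation}
\label{eq:supp}
  \supp(\delta_e(s,a))\subseteq\supp(\delta_f(s,a))\quad\text{for all }f\in K.
\end{equation}
The operator $F$ is monotone: enlarging~$X$ only alters actions that led
to~$\bot$, and an almost surely winning strategy plays these with
probability~$0$. So $F$ has a greatest fixed point~$X^*$, which contains every
$X$ with $X\subseteq F(X)$. We will prove that $W=X^*$.

For an example, let $s$ offer two guesses, each of which wins in one of two
environments and loses in the other. A third action~$a$ leads to~$s$ or~$s'$,
with positive probabilities that depend on the environment, and $s'$ returns
to~$s$. Never guessing is losing. At $(s,\{1,2\})$ neither guess is $X^*$-safe,
and $(s,a)$ is a probe in the limit-sure mode only. This position is therefore
in~$X^*$ in that mode only.

\begin{lemma}
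\label{lem:compute}
The set $X^*$ is computable in time $2^{O(k)}\cdot|M|^{O(1)}$. Membership in
$X^*$ is decidable in polynomial space.
\end{lemma}
\begin{proof}
Iterate $F$ from the set of all positions. There are at most $2^k|S|$ rounds,
and each builds at most $k2^k$ MDPs and solves them by~(F1).

For the space bound, put $X^*_K=\{s\mid(s,K)\in X^*\}$. Whether $(s,K)\in F(X)$
depends only on the positions $(t,J)\in X$ with $J\subseteq K$. So $X^*_K$ is
obtained by iterating on this component alone, starting from~$S$, with the
components $J\subsetneq K$ fixed at~$X^*_J$. Recompute those recursively
whenever they are needed. The recursion has depth at most~$k$ and uses
polynomial space at each level.
\end{proof}

\begin{lemma}
\label{lem:complete}
In both modes, $W\subseteq F(W)$. Hence $W\subseteq X^*$.
\end{lemma}
\begin{proof}
Let $(s,K)\in W$, $e\in K$ and $N=N(W,K,e)$. In this proof, safety refers to $W$
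and~$K$, and probes to $(K,e)$. Any strategy~$\sigma$ of~$M$ can be played
in~$N$. Write $\pr_f$ for $\pr^\sigma_{M_f,s}$. Let $H$ be the set of words
$ha$, where $h$ is a history from~$s$ that uses only safe non-probes, and $a$ is
unsafe. These words are disjoint events. Since $N$ behaves like~$M_e$ until it
enters $\top$ or~$\bot$,
\begin{equation}
\label{eq:lose}
  \pr^\sigma_{N,s}[\lnot\Phi]\leq\pr_e[\lnot\Phi]+\sum_{ha\in H}\pr_e[ha].
\end{equation}
For each $ha\in H$, with $h$ ending in~$u$, choose a position $(t,J)\notin W$
with $J\subseteq K\cap E(u,a,t)$. After the history $hat$, the strategy~$\sigma$
continues as a \emph{residual} strategy from~$t$, the same in all environments.

\textbf{(Almost-sure)}
Let $\sigma$ win almost surely in all environments of~$K$. If $\pr_e[ha]>0$ for
some $ha\in H$, then $\pr_f[hat]>0$ for all $f\in J$ by~\eqref{eq:supp}. The
residual strategy then wins almost surely in all environments of~$J$, which
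contradicts $(t,J)\notin W$. So the right side of~\eqref{eq:lose} is~$0$.

\textbf{(Limit-sure)}
There are finitely many positions, so there is $c>0$ such that, for every
$(t,J)\notin W$, every strategy loses from~$t$ with probability at least~$c$ in
some environment of~$J$. Let $p$ be the least positive transition probability
of~$M$. For $ha\in H$, the history~$h$ contains no probe, so
$\pr_f[ha]=\pr_e[ha]$ for all $f\in K$. Applying the definition of~$c$ to the
residual strategy gives
\[
  \sum_{f\in K}\pr_f[ha\cap\lnot\Phi]\geq pc\,\pr_e[ha].
\]
Let $\sigma$ lose with probability at most~$\epsilon$ in each environment
of~$K$. Summing over~$H$ bounds the right side of~\eqref{eq:lose} by
$\epsilon+k\epsilon/(pc)$, and $\epsilon$ is arbitrary.

In both modes $s$ has value~$1$ in~$N$, that is, $s\in\AS(N)$.
\end{proof}

For the converse, use~(F1) to fix an optimal pure memoryless strategy
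$\pi_{K,e}$ in each $N(X^*,K,e)$. If $(s,K)\in X^*$ and $e\in K$, then
$\pi_{K,e}$ wins almost surely from~$s$ in that MDP. In particular,
$\pi_{K,e}(s)$ is $X^*$-safe at $(s,K)$.

Call a pure finite-memory strategy \emph{guided} if its memory determines a set
$K\subseteq E$ of \emph{candidates} and, when $K\neq\emptyset$, a
\emph{hypothesis} $e\in K$, such that:
\begin{itemize}
\item the initial state and the initial candidates form a position of~$X^*$;
\item while $K\neq\emptyset$, the action played at~$s$ is $\pi_{K,e}(s)$;
\item a transition $(s,a,t)$ replaces $K$ by a subset of $K\cap E(s,a,t)$.
\end{itemize}
By safety, $(s,K)\in X^*$ holds as long as $K\neq\emptyset$. Since $K$ never
grows, it is constant on each BSCC of the induced chain.

\begin{lemma}
\label{lem:even}
Let $\sigma$ be guided, and let $B$ be a reachable BSCC of $M_f^\sigma$ whose
candidate set~$K$ contains~$f$. If the hypothesis is a constant~$e$ on~$B$ and
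no $(K,e)$-probe is played in~$B$, then $B$ is even.
\end{lemma}
\begin{proof}
Let $C$ be the projection of~$B$ to~$S$. Take $s\in C$ and $a=\pi_{K,e}(s)$.
This action is safe and is not a probe, so its distribution in $N(X^*,K,e)$ is
$\delta_e(s,a)$. This distribution has the same support as $\delta_f(s,a)$: one
inclusion is~\eqref{eq:supp}, and the other holds because no transition of~$B$
removes $e$ from~$K$. So $C$ is a BSCC of $N(X^*,K,e)$ under~$\pi_{K,e}$. This
strategy wins almost surely from the states of~$C$, so $C$ is even by~(F2).
\end{proof}

It remains to find, in each mode, a guided strategy that keeps the true
environment among its candidates and eventually stops probing.

\section{Almost-Sure Parity}
\label{sec:as}

Here the strategy changes its hypothesis after every probe.

\begin{lemma}
\label{lem:as}
In the almost-sure mode, every $(s_0,K_0)\in X^*$ is won by a pure strategy with
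at most $k2^k$ memory elements.
\end{lemma}
\begin{proof}
Order $E$ cyclically. Define a guided strategy~$\sigma$ with memory $(K,e)$,
initially $(K_0,\min K_0)$. On a transition $(s,a,t)$, the candidates become
$K'=K\cap E(s,a,t)$. If $(s,a)$ is a $(K,e)$-probe or $e\notin K'$, the
hypothesis moves to the next element of~$K'$; otherwise it stays. Once no
candidate is left, $\sigma$ plays arbitrarily.

Let $f\in K_0$. In~$M_f$, the environment~$f$ always remains a candidate. Let
$B$ be a reachable BSCC of~$M_f^\sigma$, with candidate set~$K$. Inside~$B$ the
hypothesis moves exactly at probes. Suppose a probe is played in~$B$. Along a
cycle of~$B$ through this step, the hypothesis goes all the way around~$K$, so a
$(K,f)$-probe $(s,a)$ is played in~$B$. By definition, some~$t$ then has
$\delta_f(s,a,t)>0$ and $K\not\subseteq E(s,a,t)$. This transition of~$B$
shrinks~$K$, which is impossible. So $B$ has no probe and a constant hypothesis.
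It is even by Lemma~\ref{lem:even}, and we conclude by~(F2).
\end{proof}

Lemmas~\ref{lem:complete} and~\ref{lem:as} give $W=X^*$. With
Lemma~\ref{lem:compute}, we obtain:

\begin{theorem}
\label{thm:as}
Almost-sure reachability, safety and parity are decidable in polynomial time for
each fixed~$k$, and in polynomial space in general. Positive instances are won
by pure strategies with at most $k2^k$ memory elements.
\end{theorem}

\section{Limit-Sure Parity}
\label{sec:ls}

Here the strategy discards candidates using one counter for each pair of
environments. Fix $0<\epsilon\leq\frac12$, and put
\[
  Q=\lceil3/\eta\rceil,\qquad L=\lceil Q^2\ln(k/\epsilon)\rceil.
\]
Say that $(s,a)$ \emph{separates} $f$ and~$g$ if
$\delta_f(s,a)\neq\delta_g(s,a)$. For $f<g$, we give each transition $(s,a,t)$
an integer \emph{score} $r_{fg}(s,a,t)$, and set $r_{gf}=-r_{fg}$. The score
is~$0$ if $(s,a)$ does not separate $f$ and~$g$. Otherwise, choose a state~$u$
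with $\delta_f(s,a,u)-\delta_g(s,a,u)\geq\eta$. As $Q\eta\geq3$, there is an
integer~$m$ with
\[
  Q\,\delta_g(s,a,u)+1\leq m\leq Q\,\delta_f(s,a,u)-1.
\]
Let the score be $Q-m$ if $t=u$, and $-m$ otherwise. Then, for all $f\neq g$ in
either order and every $(s,a)$ separating them,
\begin{equation}
\label{eq:drift}
  |r_{fg}(s,a,t)|\leq Q
  \quad\text{and}\quad
  \sum_t\delta_f(s,a,t)\,r_{fg}(s,a,t)\geq1.
\end{equation}
The counter $z_{fg}$ starts at~$0$ and adds up the scores~$r_{fg}$. The first
time the sum is $\geq L$ or $\leq-L$, the counter \emph{stops} forever at $L$
or~$-L$, respectively. Until then it is \emph{running}. Note that
$z_{gf}=-z_{fg}$.

\begin{lemma}
\label{lem:counter}
Let $f\neq g$. In~$M_f$, from any state and under any strategy:
\begin{enumerate}
\item[(i)] $z_{fg}$ stops at $-L$ with probability at most $\epsilon/k$;
\item[(ii)] almost surely, only finitely many steps separate $f$ and~$g$ while
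$z_{fg}$ is running.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Condition on a history and on the next action. The next score~$r$ is~$0$ or
satisfies~\eqref{eq:drift}. In the second case, since $\exp(x)\leq1+x+x^2$ for
$|x|\leq1$,
\[
  \expect[\exp(-r/Q^2)]\leq1-1/Q^2+Q^2/Q^4=1.
\]
So if $Z_n$ is the sum of the first $n$ scores, then $\exp(-Z_n/Q^2)$ is a
supermartingale. By~(F3), some $Z_n$ is $\leq-L$ with probability at most
$\exp(-L/Q^2)\leq\epsilon/k$.

(ii) Among the first $n$ steps, consider those that begin with the counter
running. Their scores sum to at most $L+Q$. By~\eqref{eq:drift}, the expectation
of this sum is at least the expected number of these steps that separate $f$
and~$g$. Letting $n\to\infty$, the total number of such steps has expectation at
most $L+Q$.
\end{proof}

\begin{lemma}
\label{lem:ls}
In the limit-sure mode, let $(s_0,K_0)\in X^*$. Some pure strategy with at most
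$2^k(2L+1)^{k(k-1)/2}$ memory elements wins from~$s_0$ with probability at least
$1-\epsilon$ in every environment of~$K_0$.
\end{lemma}
\begin{proof}
Define a guided strategy~$\sigma$ whose memory holds the counters and the
set~$K$, initially~$K_0$. Its hypothesis is $\min K$. On a transition $(s,a,t)$
it updates the counters, and then removes from~$K$ every~$f$ such that
$f\notin E(s,a,t)$ or $z_{fg}=-L$ for some~$g$. Once no candidate is left,
$\sigma$ plays arbitrarily. Since $z_{gf}=-z_{fg}$, the counter $z_{fg}$ is
running as long as both $f$ and~$g$ are candidates.

Let $f\in K_0$. By Lemma~\ref{lem:counter}(i) and~(F2), with probability at
least $1-\epsilon$ the chain $M_f^\sigma$ enters a BSCC whose candidate set~$K$
contains~$f$. It suffices to show that every such reachable BSCC~$B$ is even.
Suppose a probe $(s,a)$ is played in~$B$. The distributions $\delta_g(s,a)$ for
$g\in K$ are not all equal, so $(s,a)$ separates $f$ from some $g\in K$. With
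positive probability the run enters~$B$, and then plays $(s,a)$ infinitely often
while $z_{fg}$ is running. This contradicts Lemma~\ref{lem:counter}(ii). So $B$
has no probe, and it is even by Lemma~\ref{lem:even}.
\end{proof}

Since $\epsilon$ was arbitrary, Lemmas~\ref{lem:complete} and~\ref{lem:ls} give
$W=X^*$. For $k=2$ there is one counter, and the memory has at most $4(2L+1)$
elements. With Lemma~\ref{lem:compute}, we obtain:

\begin{theorem}
\label{thm:ls}
Limit-sure reachability, safety and parity are decidable in polynomial time for
each fixed~$k$, and in polynomial space in general. For
$0<\epsilon\leq\frac12$, positive instances are won with probability at least
$1-\epsilon$ in all environments by a pure finite-memory strategy. When $k=2$,
it has $O(\eta^{-2}\log(1/\epsilon))$ memory elements.
\end{theorem}

\section{The Quantitative Case}
\label{sec:quant}

In~\cite{RS14}, limit-sure parity is derived from a quantitative reduction to
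reachability. We did not need that reduction, but it also follows from
Lemma~\ref{lem:counter}.

Let $k=2$. A strategy \emph{achieves} $(\alpha_1,\alpha_2)$ if it wins with
probability at least~$\alpha_i$ in environment~$i$, for $i=1,2$. Let $M_0$ be
$M_1$ with all separating pairs redirected to a losing absorbing state. For
$j=0,1,2$, let $\pi_j$ be an optimal pure memoryless strategy for~$\Phi$
in~$M_j$, and put $w_{ij}(u)=\pr^{\pi_j}_{M_i,u}[\Phi]$ for $i=1,2$. The MEMDP
$\bar M$ adds to~$M$ absorbing states $\top,\bot$ and, at each $u\in S$, three
actions~$\halt_j$. In environment~$i$, the action $\halt_j$ leads to~$\top$ with
probability $w_{ij}(u)$ and to~$\bot$ otherwise. The objective in~$\bar M$ is to
reach~$\top$. By~(F1), $\bar M$ is computable in polynomial time.

\begin{theorem}
Let $k=2$ and fix an initial state in~$S$. Every vector achievable in~$\bar M$
is achievable in~$M$. If $(\alpha_1,\alpha_2)$ is achievable in~$M$, then
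$(\alpha_1-\epsilon,\alpha_2-\epsilon)$ is achievable in~$\bar M$ for every
$\epsilon>0$.
\end{theorem}
\begin{proof}
A strategy of~$\bar M$ is simulated in~$M$ by switching to~$\pi_j$ forever when
it draws~$\halt_j$. To make this a function of the history alone, play each
action with its conditional probability given the history. This probability is
the same in both environments whenever both can produce the history, because the
transition probabilities cancel.

Conversely, let $\sigma$ achieve $(\alpha_1,\alpha_2)$ in~$M$, write $\pr_i$ for
its measure in~$M_i$, and assume $\epsilon\leq\frac12$. In~$\bar M$, follow
$\sigma$ for $n$ steps and then play~$\halt_j$, where $j=1$ if $z_{12}=L$, $j=2$
if $z_{12}=-L$, and $j=0$ otherwise. Let $G_n$ be the event in~$M$ that $z_{12}$
is running after $n$ steps and a later step is separating. These events
decrease, and their intersection is null by Lemma~\ref{lem:counter}(ii). Choose
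$n$ with $\pr_i[G_n]\leq\epsilon/2$ for $i=1,2$.

Fix~$i$ and a history~$h$ of $n$ steps that ends in~$u$ and has $\pr_i[h]>0$. If
$h$ yields $j=i$, then $\pr_i[\Phi\mid h]\leq w_{ii}(u)$ by optimality. If it
yields $j=0$, then $\pr_i[\Phi\setminus G_n\mid h]$ is at most the value of~$u$
in~$M_0$, which is at most $w_{i0}(u)$. Both inequalities hold because, under
any strategy, winning in~$M_0$ has the same probability as winning in~$M_i$
without a separating step. Finally, $j=3-i$ has probability at most $\epsilon/2$
by Lemma~\ref{lem:counter}(i). Summing over~$h$, the state~$\top$ is reached in
environment~$i$ with probability at least $\pr_i[\Phi]-\epsilon$.
\end{proof}

\end{document}
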